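# Uniqueness and computation of likelihood estimates in the matrix normal graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix normal graphical model is fitted by alternating between two convex problems, one for each precision matrix. We ask when this procedure finds the maximum of the likelihood. We first list all pairs of row and column graphs whose likelihood has a single stationary point for every nonsingular sample covariance. The list includes an infinite family that depends on the parity of the number of rows. We then show that the maximum likelihood and the $l_1$-penalized optimum are NP-hard to approximate within any constant per matrix entry. For matrix normal data and decomposable graphs with cliques of size at most $w$, however, $O(w)$ observations give a unique stationary point and convergence from every starting value, with high probability. This sample size involves neither the dimensions nor the covariance matrices, and its order in $w$ is optimal.

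*Keywords:* Flip-flop algorithm; Gaussian graphical model; $l_1$ penalized likelihood; Matrix normal distribution; Multimodality; NP-hardness

## 1. Introduction

Two standard models for Gaussian covariance matrices have likelihoods without false maxima. In a Gaussian graphical model, the negative log-likelihood is convex in the precision matrix [10]. In the matrix normal model, it is convex along geodesics of the positive definite cone [16]. The latter model is now well understood. Drton et al. [4] and Derksen and Makam [3] determined when its maximum likelihood estimate exists and is unique. Franks et al. [7] proved fast convergence of the flip-flop algorithm [6], and He and Cheng [8] give recent sample size bounds.

The matrix normal graphical model (MNGM) imposes both structures. Yin and Li [18] estimate it by alternating graphical lasso steps; see also [1,11]. Neither convexity argument applies, because straight lines leave the set of Kronecker products and geodesics destroy zero patterns. The high-dimensional rates in [18] are accordingly stated for some local minimizer. Allen and Tibshirani [1] found the global optimum under $l_2$ penalties and cautioned that $l_1$ penalties may produce many stationary points. Tsiligkaridis et al. [14] studied convergence to a local solution, Lyu et al. [12] bounded the statistical error of the iterates, and Zhou [20] gave estimators that avoid the alternation. These results do not tell us when the alternation reaches the global optimum, or whether another algorithm could always do so.

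We give three answers.

1. We determine exactly which pairs of graphs are free of false maxima for all nonsingular data.
2. We prove that global optimization is NP-hard, both for given graphs and for the penalized criterion of [18].
3. For decomposable graphs and matrix normal data, we show that false maxima disappear once the sample size exceeds a constant times the clique size.

To our knowledge, only cases (a) and (b) of Theorem 1 were known. The closest related work concerns other models. Drton and Richardson [5] found multimodality in seemingly unrelated regressions. Zhang et al. [19] studied convexity for generalized Gaussian models on decomposable graphs. Zwiernik et al. [21] showed that the likelihood of a linear covariance model is, with high probability, concave on a region containing the truth when the sample size is a large multiple of the dimension.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the theorems, Section 5 works out two examples, and Section 6 discusses their scope. The Appendix contains the proofs.

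## 2. Matrix normal graphical model with given graphs

Let $G$ and $H$ be graphs on the $p$ rows (genes) and $q$ columns (tissues) of a random matrix $Y$. Write $\mathcal S_G$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and $\mathcal P_G$ for its positive definite members. We write $Y\sim MN(0;U,V)$ if $\mathrm{vec}(Y)\sim N(0,V\otimes U)$. The MNGM requires $A=U^{-1}\in\mathcal P_G$ and $B=V^{-1}\in\mathcal P_H$.

We use the following facts from [10, Chapter 5]. Define
$$g_G(M)=\inf_{A\in\mathcal P_G}\{\mathrm{tr}(MA)-\log|A|\}-p .$$
For $M\succ0$ the infimum is attained at a unique matrix $A_G(M)$, whose inverse agrees with $M$ on the diagonal and on the edges.

If $G$ is decomposable, its vertices can be ordered so that $C_i=\{i\}\cup P_i$ is complete, where $P_i$ is the set of earlier neighbours of $i$. It then suffices that every $M_{C_i}$ be positive definite, and
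$$A_G(M)=\sum_i\big([M_{C_i}^{-1}]^0-[M_{P_i}^{-1}]^0\big),\qquad g_G(M)=\sum_i\log\frac{|M_{C_i}|}{|M_{P_i}|},\tag{1}$$
where $[\,\cdot\,]^0$ denotes padding with zeros. For a forest this gives
$$g_G(M)=\sum_i\log m_{ii}+\sum_{\{i,k\}\in G}\log\Big(1-\frac{m_{ik}^2}{m_{ii}m_{kk}}\Big).\tag{2}$$

## 3. Likelihood estimation of the precision matrices

Given observations $Y_1,\dots,Y_n$, put $S=n^{-1}\sum_k\mathrm{vec}(Y_k)\mathrm{vec}(Y_k)^T$. The maximum likelihood estimate minimizes
$$\phi_0(A,B)=-q\log|A|-p\log|B|+\mathrm{tr}\{S(B\otimes A)\}\tag{3}$$
over $\mathcal P_G\times\mathcal P_H$. In statements about $\phi_0$, we identify $(A,B)$ with $(cA,B/c)$. When the graphs are unknown, the criterion of [18] is
$$\phi(A,B)=\phi_0(A,B)+\lambda|A|_{\rm off}+\rho|B|_{\rm off},\qquad |A|_{\rm off}=\sum_{i\ne k}|a_{ik}|.\tag{4}$$
It is minimized over all positive definite pairs, possibly subject to $b_{11}=1$.

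For (3), the alternating procedure is as follows.

1. Choose $B\in\mathcal P_H$.
2. Replace $A$ by $A_G\big((nq)^{-1}\sum_kY_kBY_k^T\big)$.
3. Replace $B$ by $A_H\big((np)^{-1}\sum_kY_k^TAY_k\big)$, and return to Step 2.

Its fixed points are the stationary points of $\phi_0$. If $S\succeq\varepsilon I$ with $\varepsilon>0$, then $\phi_0\ge\varepsilon\,\mathrm{tr}(B\otimes A)-\log|B\otimes A|$, so the sublevel sets are compact. A full cycle is continuous and strictly decreases $\phi_0$ except at stationary points. Hence, for $S\succ0$, a unique stationary point attracts every starting value.

Our constructions use data with no sample covariance between different columns.

**Proposition 3.1.** *Let $S=\mathrm{diag}(S_1,\dots,S_q)$, and suppose $A_G(\sum_jb_jS_j)$ exists for all $b\in(0,\infty)^q$. Put*
$$f(b)=g_G\Big(\sum_jb_jS_j\Big)-\frac pq\sum_j\log b_j .$$
*For every $H$,*
$$\inf\phi_0=q\inf f+pq(1-\log q),$$
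*and each strict local minimizer of $f$, up to scale, gives one of $\phi_0$. If all $S_j$ are block diagonal for a partition of the rows, then $g_G$ is the sum of the corresponding functions for the induced subgraphs.*

## 4. Uniqueness and complexity theorems

### 4.1. Uniqueness when the graphs are fixed

A *cluster graph* is a disjoint union of complete graphs, or equivalently a graph with no induced three-vertex path. Call a graph *almost cluster* if it has exactly one non-complete component, and that component has exactly two maximal cliques $K_1,K_2$, with
$$\min\{|K_1\setminus K_2|,\ |K_2\setminus K_1|,\ |K_1\cap K_2|\}=1.$$

**Theorem 1** (*Classification*). *The function $\phi_0$ has exactly one stationary point for every $S\succ0$ if and only if, possibly after interchanging rows and columns, one of the following holds:*

*(a) $q=1$;*

*(b) $G$ and $H$ are cluster graphs;*

*(c) $q=2$, $p$ is even and $G$ is almost cluster;*

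*(d) $p=q=3$ and $H$ is a cluster graph.*

*For every other pair of graphs, there is a nonempty open set of matrices $S\succ0$ for which $\phi_0$ has a local minimizer that is not global.*

Cases (a) and (b) are explained by ordinary and geodesic convexity. Cases (c) and (d) rest on eigenvalue counting and majorization. Outside the list, false maxima have positive probability under every distribution in the model whenever $n\ge pq$, because the Wishart density is positive.

### 4.2. Computation when $p$ and $q$ diverge

Up to a constant, $\phi_0$ is $-2/n$ times the log-likelihood. An error of $cpq$ therefore means a constant loss of log-likelihood for each observed entry. In the next two theorems the data are rational.

**Theorem 2** (*Hardness for given graphs*). *For every fixed $c>0$, it is NP-hard to approximate $\inf\phi_0$ within $cpq$. This holds in each of the following settings:*

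*(a) $n=1$, $H$ has no edges, and each component of $G$ has at most three vertices;*

*(b) $S\succ0$, $G$ is a path, and $H$ is any prescribed graph on $q$ vertices, such as a path or the complete graph.*

With components of at most two vertices, setting (a) would involve only cluster graphs.

**Theorem 3** (*Hardness of the penalized estimate*). *For all fixed $\lambda,\rho,c>0$, it is NP-hard to approximate the infimum of (4) within $cpq$, even when $S\succ0$. This holds with or without the constraint $b_{11}=1$.*

The last theorem shows that these difficulties are unlikely for data with a Kronecker covariance.

**Theorem 4** (*Global convergence*). *There are absolute constants $C,c_0>0$ with the following properties. Let $Y_1,\dots,Y_n$ be independent $MN(0;U,V)$ matrices, with arbitrary $U,V\succ0$.*

*(a) Let $G$ and $H$ be decomposable, with cliques of size at most $w$, and let $n\ge Cw$. With probability at least $1-e^{-c_0n}$, the function $\phi_0$ has exactly one stationary point, which is its global minimizer. On the same event, the alternating procedure converges to it from every starting value. After $O(1+\log\log(3pq))$ steps, each step at least halves the error of the rescaled iterates, in the norm defined in the proof.*

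*(b) If $n<w$ and $q>np$, there is a decomposable $H$ with cliques of size at most $w$ such that $\inf\phi_0=-\infty$ almost surely, for every $G$.*

For two trees of any sizes, an absolute number of observations therefore suffices. No factor $\log(pq)$ or eigenvalue condition is needed. The graphs may also be misspecified, since we do not assume that $U^{-1}\in\mathcal P_G$ or $V^{-1}\in\mathcal P_H$.

## 5. Examples

### 5.1. Three genes and two tissues

Let $G$ be the path $1-2-3$, and put
$$S_\pm=(1-r)I+r\,s_\pm s_\pm^T,\qquad s_\pm=(1,\pm1,1)^T,\qquad 0<r\le1 .$$
For $x,y>0$ and $\delta=\frac12\log(x/y)$, formula (2) gives
$$g_G(xS_++yS_-)=3\log2+\tfrac32\log(xy)+F_r(\delta),\tag{5}$$
where
$$F_r(\delta)=3\log\cosh\delta+2\log(1-r^2\tanh^2\delta)=(\tfrac32-2r^2)\delta^2+O(\delta^4).$$

Take $q=2$ and $S=\mathrm{diag}(S_+,S_-)$, so that $f=F_r(\delta)+3\log 2$. When $3/4<r^2<1$, there are two maximum likelihood estimates, given by $\tanh^2\delta=4-3/r^2$. From the starting value $B=I$, the procedure stops at the saddle point between them.

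By Theorem 1, adding one isolated gene makes this impossible for every $S\succ0$. Adding two makes it possible again.

### 5.2. Exponentially many maxima from one observation

Let $\Gamma$ be a regular graph with $m$ edges on the $q$ columns, and let $\kappa\ge3$ be an integer. For each edge $\{j,k\}$, create five rows. They contain $(1,1,1,1,\kappa)^T$ in column $j$, $(1,-1,1,\kappa,1)^T$ in column $k$, and zeros elsewhere. This defines one observation with $p=5m$.

Let $G$ join the first three rows of each group in a path, and let $H$ have no edges. Only the diagonal blocks $S_j$ enter $\phi_0$, so Proposition 3.1 applies. Regularity and (2) give
$$f(b)=\sum_{\{j,k\}\in\Gamma}W(b_j,b_k),\qquad W(x,y)=\log\frac{16(x+\kappa^2y)(\kappa^2x+y)}{(x+y)\sqrt{xy}}.\tag{6}$$
With $z=(x+y)/\sqrt{xy}$, we have $e^W/16=\kappa^2z+(\kappa^2-1)^2/z$. This is smallest at $z=\kappa-1/\kappa>2$, that is, at two opposite nonzero values of $\log(x/y)$. If $\Gamma$ is an even cycle, the likelihood thus has exactly $\binom q{q/2}$ global maximizers.

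## 6. Discussion

Alternating between convex problems gives a guarantee for all nonsingular data only for the graphs in Theorem 1. Unless P = NP, no polynomial-time method supplies a general guarantee, with or without $l_1$ penalties. Theorem 4 identifies a statistical reason for the success of the procedure. Its proof needs only that the sample covariance be close to a Kronecker product, on average, over pairs of row and column cliques.

We have not extended Theorem 4 to nondecomposable graphs or to the penalized criterion, and we have not optimized its constant. The instances in Theorem 3 have rows on very different scales, so the complexity of the penalized problem for standardized data remains open.

## Appendix

**Proof of Proposition 3.1.** The trace term depends on $B$ only through its diagonal $b$. Hadamard's inequality and minimization over $A$ give
$$\phi_0(A,B)\ge qf(b)+pq(1-\log q).$$
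Equality holds exactly when $B$ is diagonal and $A=A_G(\sum_jb_jS_j/q)$. This proves the first two assertions. For the last, deleting the entries of $A$ between blocks preserves the trace term and membership in $\mathcal P_G$. By Fischer's inequality, it does not decrease $|A|$. □

Theorem 1 requires two lemmas. At a stationary point $(A,B)$, put $\tilde S=(B\otimes A)^{1/2}S(B\otimes A)^{1/2}$. Call $X\in A^{-1/2}\mathcal S_GA^{-1/2}$ and $Z\in B^{-1/2}\mathcal S_HB^{-1/2}$ *admissible*. Stationarity means that, for all such matrices,
$$\mathrm{tr}\{\tilde S(I\otimes X)\}=q\,\mathrm{tr}X,\qquad \mathrm{tr}\{\tilde S(Z\otimes I)\}=p\,\mathrm{tr}Z.\tag{A.1}$$
The Hessian is the quadratic form
$$h(X,Z)=q\,\mathrm{tr}X^2+p\,\mathrm{tr}Z^2+2\,\mathrm{tr}\{\tilde S(Z\otimes X)\}.$$
The first lemma is a version of the criterion of Mäkeläinen et al. [13].

**Lemma A.1.** *Let $S\succ0$. Suppose that, at every stationary point, $h(X,Z)>0$ for all traceless admissible $(X,Z)\neq(0,0)$. Then the stationary point is unique.*

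**Proof.** By (A.1), $h(X+xI,Z+zI)=h(X,Z)+pq(x+z)^2$ for traceless $X,Z$. Thus every stationary point is a nondegenerate minimum on the connected manifold $\{|B|=1\}$. Sublevel sets are compact, so every trajectory of the negative gradient flow converges to one of these minima. Their basins are disjoint open sets covering the manifold, and hence there is only one. □

**Lemma A.2.** *If $\phi_0$ has two strict local minimizers for some $S\succeq0$, then it has a non-global local minimizer for a nonempty open set of positive definite $S$.*

**Proof.** Choose $\Delta\succ0$ such that $\mathrm{tr}\{\Delta(B\otimes A)\}$ differs at the two points. Take small compact neighbourhoods on which its ranges are disjoint and the given points are the unique minimizers. For $S+\varepsilon\Delta$ with small $\varepsilon>0$, the minimum over each neighbourhood is strictly below the minimum over its boundary, and the two minima differ. These strict inequalities persist under small changes of $S+\varepsilon\Delta$. □

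**Proof of Theorem 1.** *Sufficiency.* We verify the condition of Lemma A.1.

(a) Here $Z=0$, so $h=q\,\mathrm{tr}X^2$.

(b) Squares of admissible matrices are admissible. By (A.1),
$$h=\mathrm{tr}\{\tilde S(I\otimes X+Z\otimes I)^2\},$$
which is positive for traceless $(X,Z)\ne(0,0)$.

In (c) and (d), $H$ is a cluster graph. We can therefore write $Z=\sum_jz_jv_jv_j^T$ with orthonormal $v_j$ and admissible $v_jv_j^T$. We may assume $X\neq0$ and $Z\ne0$.

(d) By (A.1), the positive definite matrices $Q_j=\frac13(v_j\otimes I)^T\tilde S(v_j\otimes I)$ have trace one, and the numbers $\xi_j=\mathrm{tr}(Q_jX)$ sum to zero. Each $\xi_j$ lies strictly between the extreme eigenvalues of $X$. In dimension three, it follows that $\xi$ is majorized by the eigenvalue vector and is not a permutation of it. Hence $\sum_j\xi_j^2<\mathrm{tr}X^2$, and
$$h=3\Big(\mathrm{tr}X^2+\sum_jz_j^2+2\sum_jz_j\xi_j\Big)>0 .$$

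(c) Put $B(x)=B^{1/2}(xv_1v_1^T+v_2v_2^T)B^{1/2}$. For some $M_1,M_2\succ0$,
$$\psi(x):=\min_{A'\in\mathcal P_G}\phi_0(A',B(x))=2g_G(xM_1+M_2)-p\log x+\text{const}.$$
We have $\psi'(1)=0$. Also, $\psi''(1)$ is the minimum of $h\big(X,\frac12(v_1v_1^T-v_2v_2^T)\big)$ over traceless admissible $X$. It therefore suffices to show $\psi''(1)>0$.

For a vertex set $K$, let $\nu_K(t)$ count the positive eigenvalues of $(tM_1-M_2)_K$. This function is nondecreasing. Factoring the determinant and using $(x+a)^{-1}=\int_a^\infty(x+t)^{-2}dt$ gives
$$\frac d{dx}\log|(xM_1+M_2)_K|=\int_0^\infty\frac{\nu_K(t)}{(x+t)^2}\,dt .$$
Put $\nu=\sum_K\nu_K-\nu_{K_1\cap K_2}$, where the sum runs over all maximal cliques of $G$. By (1),
$$\psi'(x)=2\int_0^\infty\frac{\nu(t)-p/2}{(x+t)^2}\,dt .$$

We claim that $\nu(t')\ge\nu(t)-1$ whenever $t'>t$. This is immediate if $|K_1\cap K_2|=1$. If, say, $|K_1\setminus K_2|=1$, interlacing gives $\nu_{K_1}-\nu_{K_1\cap K_2}\in\{0,1\}$, and the other terms are nondecreasing.

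Now $\nu$ is integer valued, equals $0$ near zero and equals $p$ near infinity. Since $p/2$ is an integer, the claim shows that $(\nu(t)-p/2)(t-t_0)\ge0$, where $t_0=\inf\{t:\nu(t)>p/2\}$. Using $\psi'(1)=0$, as in the usual single-crossing argument [9], we obtain
$$\psi''(1)=4\int_0^\infty\frac{\nu(t)-p/2}{(1+t)^2}\Big(\frac1{1+t_0}-\frac1{1+t}\Big)dt>0 .$$

*Necessity.* Suppose none of (a)–(d) holds. Then $p,q\ge2$, and we may assume that $G$ contains an induced three-vertex path.

In Cases 1–4 we use Proposition 3.1, building the $S_j$ from blocks of rows. The *weight* of a group of columns is the sum of its $b_j$. The *load* of a group of $k$ columns is $pk/q$. We use two kinds of block.

- An induced path *on two groups* has block $S_+$ in the columns of the first group, $S_-$ in those of the second, and zero elsewhere. Its contribution to $g_G$ is (5), where $x,y$ are the weights. We take $r<1$ close to one.
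- A single row *on a set of columns* has variance one there and zero elsewhere. It contributes the logarithm of the weight of that set.

If the columns of a group have identical $S_j$, then, for a given weight $x$, the function $f$ is uniquely minimized by equal $b_j$ within the group. The group then contributes $-(\text{load})\log x$ to $f$, up to a constant.

In each case, successive minimizations with unique solutions reduce $f$ to an analytic function of $\delta=\frac12\log(x/y)$. By Lemma A.2, it suffices to find two strict local minima of this function. We omit additive constants.

*Case 1: $q$ does not divide $p$.* Some group has a non-integer load $\theta\in(1,p-1)$. Indeed, one column suffices if $q<p$, and a multiple of $p/q$ lies in $(1,2)$ if $q>p$.

Put the path on this group and its complement. Put $\lfloor\theta\rfloor-1$ single rows on the group, and all remaining rows on the complement. The reduced function is $F_r(\delta)+\beta\delta$, where $\beta=1-2(\theta-\lfloor\theta\rfloor)\in(-1,1)$.

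Since $F_1=-\log\cosh$, for $r$ near one this function takes values below its value at zero on both half-lines. For $r<1$, it tends to $+\infty$ at both ends. It therefore has a local minimum in each open half-line, and analyticity makes these strict.

In Cases 2–4, the reduced function will be even, tend to $+\infty$ at both ends, and fail to be minimal at zero. This again gives two strict minima.

*Case 2: $q=2$ and $p$ is even.* We claim that $G$ contains either two vertex-disjoint induced three-vertex paths, or an induced four-vertex path, four-cycle or three-leaf star.

Suppose it does not. Then exactly one component is non-complete. A connected graph with no induced four-vertex path or four-cycle has a vertex adjacent to all others [17]. Remove all such vertices from the component. The remainder is nonempty and has no such vertex, so it is disconnected. It has no three independent vertices, since these would give an induced star. It therefore consists of two complete components. If these components and the removed set all had at least two vertices, there would be two disjoint induced paths. Thus $G$ is almost cluster, a contradiction.

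In either alternative, divide the unused rows equally between the two columns. Two paths give the function $2F_r$, which has the required properties.

For a four-vertex subgraph, define $S_\pm$ as in Section 5.1, with $s_+$ the vector of ones and $s_-$ the sign vector of the bipartition. Changing these signs interchanges $S_+$ and $S_-$, so the reduced function is even. It tends to infinity because $S_\pm\succeq(1-r)I$, and it is analytic by the implicit function theorem. Restricting $A$ to a spanning tree bounds it above by
$$4\log\cosh\delta+3\log(1-r^2\tanh^2\delta)=(2-3r^2)\delta^2+O(\delta^4),$$
with equality at zero. Hence zero is not a minimum.

*Case 3: $q\ge3$ divides $p$, and $p\ge5$.* Form three groups, of sizes $1,1,q-2$ if $p\ge2q$, and of sizes $2,2,q-4$ if $p=q$. Their loads are integers $\theta_1,\theta_2\ge2$ and $\theta_3\ge1$.

Put the path on groups 1 and 2, one row on the union of groups 1 and 3, and one row on the union of groups 2 and 3. Put $\theta_1-2$, $\theta_2-2$ and $\theta_3-1$ rows on the individual groups. The terms linear in the logarithms of the weights cancel. The optimal third weight is $\sqrt{xy}$, which leaves
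$$F_r(\delta)+2\log\cosh(\delta/2)=(\tfrac74-2r^2)\delta^2+O(\delta^4).$$

*Case 4: $p=q=4$.* Put the path on the groups $\{1,2\}$ and $\{3,4\}$, and the remaining row on $\{2,3\}$. Normalize $x=e^\delta$ and $y=e^{-\delta}$. Then
$$f=F_r(\delta)+\log(1/b_2+1/b_3)-\log(x-b_2)-\log(y-b_3).$$
On $(0,x)\times(0,y)$, the sum of the last three terms is nonnegative, has a positive definite Hessian in $(b_2,b_3)$, and diverges at the boundary. Its minimum is thus an even analytic function of $\delta$.

At $\delta=0$, the minimizer is $b_2=b_3=1/3$. Taking $b_2=e^{\delta/2}/3$ and $b_3=e^{-\delta/2}/3$ changes $f$ by $(\frac{29}{16}-2r^2)\delta^2+O(\delta^4)$, which is negative for small $\delta\ne0$.

*Case 5: $p=q=3$.* Both graphs are now paths. Let $N$ be their adjacency matrix, and put $\alpha(A)=a_{12}+a_{23}$. For small $\varepsilon>0$, take
$$S=\tfrac12(S_+\otimes S_++S_-\otimes S_-)+\varepsilon I\otimes N\succ0 .$$
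The trace term in (3) is
$$\mathrm{tr}A\,\mathrm{tr}B+4r^2\alpha(A)\alpha(B)+2\varepsilon\,\alpha(A)\,\mathrm{tr}B.$$
On $\{\alpha(A)=0\}$, the objective equals that for $S=I$ and is at least $9$. On the other hand,
$$\phi_0(I+tN,I-tN)=9+(12-16r^2)t^2+12\varepsilon t+O(t^4)<9$$
for suitable small $t,\varepsilon>0$. The minimum over $\{\alpha(A)\ge0\}$ is therefore attained with $\alpha(A)>0$, and it is a local minimum. Conjugating both matrices by $\mathrm{diag}(1,-1,1)$ gives a strictly smaller value.

The minima over $\{\alpha(A)=0\}$, over $\{\alpha(A)\ge0\}$ and over the whole model are continuous in $S\succ0$. The strict inequalities between them thus hold on an open set. □

**Proof of Theorem 2.** Let $\tau(\Gamma)$ be the smallest number of edges left uncut by a bipartition of $\Gamma$. There is $\gamma>0$ such that approximating $\tau(\Gamma)$ within $\gamma m$ is NP-hard for cubic graphs with $m$ edges [2]. Apply the construction of Section 5.2 to a cubic graph, and put $L=2\log\kappa$ and $u_j=\log b_j$.

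Replacing each of the three sums inside $W$ by its larger term gives
$$\Big|W(b_j,b_k)-\log16-\tfrac32L-\tfrac12\big||u_j-u_k|-L\big|\Big|\le2 .\tag{A.2}$$
Moreover,
$$\min_u\sum_{\{j,k\}\in\Gamma}\big||u_j-u_k|-L\big|=L\,\tau(\Gamma).\tag{A.3}$$
An optimal cut, coded by $u_j\in\{0,L\}$, gives the upper bound in (A.3). For the lower bound, split the vertices by the parity of $\lfloor u_j/L+\zeta\rfloor$, with $\zeta$ uniform on $[0,1]$. An edge with $z=|u_j-u_k|/L\le2$ is uncut with probability $|z-1|$. For $z>2$, the same quantity is a trivial upper bound. Taking expectations proves (A.3).

Define
$$\mu=pq(1-\log q)+qm(\log16+\tfrac32L)+\tfrac12qL\,\tau(\Gamma).$$
Let $B^\circ$ be the diagonal matrix with entries in $\{1,\kappa^2\}$ that codes an optimal cut, and let $A^\circ$ minimize $\phi_0(\cdot,B^\circ)$. Since $2m\le p$, Proposition 3.1, (A.2) and (A.3) show that both $\inf\phi_0$ and $\phi_0(A^\circ,B^\circ)$ lie within $pq$ of $\mu$.

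Any number within $(c+3)pq$ of $\mu$ determines $\tau(\Gamma)$ within $10(c+3)m/L$. This is less than $\gamma m$ when $\kappa$ is a sufficiently large constant, which proves (a).

For (b), partition each group of five rows into its triple and two single rows. Delete the entries of $S$ between different columns or different row blocks. By Proposition 3.1, the preceding bounds now hold for every $H$ and every $G$ in which the triples induce the given paths. The path on all $p$ rows is one such graph.

Finally, add $\varepsilon I$ to $S$, with $\varepsilon=q^{-2}$. This can only increase $\phi_0$. The blocks of $A^\circ/q$ belong to a finite list depending only on $\kappa$, so the increase at $(A^\circ,B^\circ)$ is $\varepsilon\,\mathrm{tr}A^\circ\,\mathrm{tr}B^\circ=O(p)$. For large $q$,
$$\mu-pq\le\inf\phi_0\le\phi_0(A^\circ,B^\circ)\le\mu+2pq .\tag{A.4}$$
The new $S$ is an explicit sum of polynomially many rational outer products. Append zero vectors until their number $n$ is a square, and multiply them by $\sqrt n$. This gives rational observations with sample covariance $S$. □

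**Proof of Theorem 3.** Start from the data in (A.4), for which $\varepsilon I\preceq S\preceq\sigma I$ with $\sigma=\mathrm{tr}S$. Let $J$ consist of the two end rows of every triple. Let $G$ contain all edges except those within $J$, and let $H$ be complete. The minimum $\mu^*$ of $\phi_0$ in this model satisfies (A.4). Also,
$$\mu^*\le\phi_0(I/\sigma,I)\le pq(1+\log\sigma).$$

Choose the integer $t=\lceil\max(\sigma/\varepsilon,2\rho)\rceil$, and put $T=I+te_1(0,1,\dots,1)$. Let $R$ be diagonal, with entries $\omega$ on $J$ and $\omega^{-2}$ elsewhere. The number $\omega\in(0,1)$ is chosen below. Transform the data and the parameters by
$$Y_k'=RY_kT,\qquad A'=R^{-1}AR^{-1},\qquad B'=T^{-1}BT^{-T}.$$
Apart from the known constant $2q\log|R|$, criterion (4) for the new data is
$$\Phi=\phi_0(A,B)+\lambda|A'|_{\rm off}+\rho|B'|_{\rm off}.$$
We show that $\mu^*\le\inf\Phi\le\mu+2pq+2$ under either convention for $b'_{11}$. The proof of Theorem 2 then gives the result.

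*Upper bound.* Put $\beta=b_{11}^\circ+t^2\sum_{j>1}b_{jj}^\circ$, and take $(A,B)=(\beta A^\circ,B^\circ/\beta)$. Then $b'_{11}=1$ and $|B'|_{\rm off}\le2/t$. Since $A^\circ$ has no off-diagonal entries within $J$, we also have $|A'|_{\rm off}\le\omega\beta|A^\circ|_{\rm off}$. Each penalty is at most one, provided $\lambda\omega\beta|A^\circ|_{\rm off}\le1$.

*Lower bound.* After optimizing a scalar multiple of $A$, we may assume that the trace term is at most $pq$. Hence $\mathrm{tr}A\,\mathrm{tr}B\le pq/\varepsilon$. Put $\theta=\rho/(\sigma\|T\|^2)$.

Suppose first that $\mathrm{tr}A\le\theta$. The entries of $N=n^{-1}\sum_kT^TY_k^TAY_kT$ are at most $\rho$ in absolute value, so
$$\mathrm{tr}(NB')+\rho|B'|_{\rm off}\ge\sum_jN_{jj}b'_{jj}.$$
Here $N_{jj}\ge\varepsilon\,\mathrm{tr}A\,\|Te_j\|^2$, and $\|Te_j\|^2=1+t^2$ for $j>1$. Use $|B|=|B'|\le\prod_jb'_{jj}$ and $|A|\le(\mathrm{tr}A/p)^p$, and minimize over the $b'_{jj}$. This gives
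$$\Phi\ge pq(1+\log\varepsilon)+p(q-1)\log(1+t^2)\ge pq(1+\log\sigma)\ge\mu^*.$$

Suppose next that $\mathrm{tr}A>\theta$. Then $M=n^{-1}\sum_kY_kBY_k^T$ has norm at most $\sigma pq/(\varepsilon\theta)$. Put $\hat A=A_G(M/q)$ and $\hat M=q\hat A^{-1}$. The positive definite matrices $M$ and $\hat M$ differ only at off-diagonal positions within $J$, and there by at most $2\|M\|$. If $\lambda\omega^{-2}\ge2\sigma pq/(\varepsilon\theta)$, it follows that
$$\mathrm{tr}(MA)+\lambda|A'|_{\rm off}\ge\mathrm{tr}(\hat MA).$$
The function $\mathrm{tr}(\hat MA)-q\log|A|$ is minimized at $\hat A$, and $\mathrm{tr}(\hat M\hat A)=\mathrm{tr}(M\hat A)$. Therefore $\Phi\ge\phi_0(\hat A,B)\ge\mu^*$.

Both conditions on $\omega$ hold when $1/\omega$ is a sufficiently large fixed power of $q$, whatever the optimal cut. The reduction therefore runs in polynomial time. □

For Theorem 4, let $C_i$ be the sets in (1), and let $D_j$ be the corresponding sets for $H$. Call $u$ *unit on $C_i$* if it is supported there and $u^TUu=1$. Define unit vectors $v$ on $D_j$ using $V$. Put
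$$s(u,v)=\frac1n\sum_k(u^TY_kv)^2,\qquad \Lambda_{ij}=\sup_{u,v}\max\{s(u,v),1/s(u,v)\},$$
where the supremum is over these unit vectors. For arrays indexed by $i$, $j$ or $(i,j)$, let $\|\cdot\|_r$ denote the $L^r$ norm under the uniform probability measure. We need only an average bound on the $\Lambda_{ij}$, which is why no logarithm of the dimension appears.

**Lemma A.3.** *If $n\ge Cw$, then $\eta:=\|\Lambda-1\|_5\le1/80$ with probability at least $1-e^{-c_0n}$.*

**Proof.** Fix $(i,j)$. After whitening the $C_i\times D_j$ submatrices, $u$ and $v$ range over Euclidean unit spheres in dimension at most $w$, and $ns(u,v)\sim\chi_n^2$.

Such a sphere has an $a$-net of size at most $(1+2/a)^w$. The supremum of the absolute value of a quadratic form is at most twice its maximum on a $1/4$-net [15, Chapter 4]. Applying this in each variable, together with the chi-squared tail bound, gives
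$$\Pr(\sup|s-1|>t)\le2\cdot9^{2w}\exp\{-c_1n\min(t,t^2)\}.\tag{A.5}$$

Next, $\sqrt s$ is the norm of a bilinear map. Suppose $x\ge1$, $\sup s\le x$ and $\inf s<1/x$. Then $s\le9/x$ at some point of a product of $1/x$-nets. Since $\Pr(\chi_n^2\le yn)\le(ey)^{n/2}$, this event has probability at most
$$(3x)^{2w}(9e/x)^{n/2}\le(243e^2/x)^{n/4}\qquad(n\ge8w).$$
For large $C$, this bound and (A.5) give $E\Lambda_{ij}^{10}\le C_1$ and $\Pr(\Lambda_{ij}>1+1/160)\le2e^{-c_2n}$, with absolute constants.

Finally,
$$\eta\le1/160+\big\|\Lambda\,1\{\Lambda>1+1/160\}\big\|_5.$$
The inequalities of Markov and Cauchy–Schwarz yield $\Pr(\eta>1/80)\le160^5(2C_1)^{1/2}e^{-c_2n/2}$. Increasing $C$ absorbs the prefactor. □

**Proof of Theorem 4.** (a) Work on the event $\eta\le1/80$. Identify symmetric $p\times p$ matrices that agree on the diagonal and on the edges of $G$. With maxima taken over unit vectors on $C_i$, define
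$$|E|_i=\max_u|u^TEu|,\qquad \|E\|_*=\big\|(|E|_i)_i\big\|_5 .$$
The latter is a norm. For $M$ positive definite on every $C_i$, put
$$d_i(M)=\max_u\max\{u^TMu,\ 1/u^TMu\},\qquad \mathcal D(M)=\|d(M)\|_5 .$$
The set $\mathcal K_G=\{\mathcal D\le2\}$ is compact and convex. Use the same notation for $H$.

Writing $A=A_G(M)$, define
$$\Psi(M)=\frac{n^{-1}\sum_kY_k^TAY_k}{\mathrm{tr}(UA)},$$
and define $\Psi'$ by interchanging rows and columns. Up to positive scalars, the procedure alternates these maps. Every starting value is covered, because $B=A_H(B^{-1})$.

*Step 1: every orbit enters the compact sets.* By (1), $A=\sum_il_il_i^T$. Here $l_i$ is supported on $C_i$, is $M$-orthogonal to all vectors supported on $P_i$, and satisfies $l_i^TMl_i=1$. Thus $1/d_i\le l_i^TUl_i\le d_i$, and Jensen's inequality gives
$$\mathrm{tr}(UA)\ge p/\mathcal D(M).\tag{A.6}$$
The weights $\alpha_i=p\,l_i^TUl_i/\mathrm{tr}(UA)$ have mean one and satisfy $\alpha_i\le d_i\mathcal D(M)$. By interpolation,
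$$\|\alpha\|_{5/4}\le\|\alpha\|_1^{3/4}\|\alpha\|_5^{1/4}\le\mathcal D(M)^{1/2}.\tag{A.7}$$
Having mean one, they also satisfy $\|\alpha\|_{5/4}\le p^{1/5}$.

For $v$ unit on $D_j$, we have $v^T\Psi(M)v=p^{-1}\sum_i\alpha_is(u_i,v)$, where $u_i$ is the unit multiple of $l_i$. This quantity is at most $p^{-1}\sum_i\alpha_i\Lambda_{ij}$. By Jensen's inequality, so is its reciprocal. Hölder's inequality now gives
$$\mathcal D(\Psi(M))\le(1+\eta)\min\{\mathcal D(M)^{1/2},\,p^{1/5}\}.\tag{A.8}$$
The analogous bound holds for $\Psi'$. Hence the two maps carry $\mathcal K_G$ and $\mathcal K_H$ into each other, and every orbit enters these sets within $O(1+\log\log(3pq))$ steps.

*Step 2: the maps contract on these sets.* Let $\dot A$ be the derivative of $A_G$ at $M$ in the direction $\Delta$. For every symmetric $E$,
$$|\mathrm{tr}(E\dot A)|\le2\sum_id_i^2\,|E|_i\,|\Delta|_i .\tag{A.9}$$
To see this, differentiate the $i$th term of (1). Express the forms $E$ and $\Delta$ on $C_i$ in an $M$-orthonormal basis whose last vector is $l_i$. The resulting matrices $\tilde E,\tilde\Delta$ have operator norms at most $d_i|E|_i$ and $d_i|\Delta|_i$. The contribution of $P_i$ cancels, leaving $-\sum\tilde E_{ab}\tilde\Delta_{ab}$ over the last row and column. Its absolute value is at most $2\|\tilde E\|\|\tilde\Delta\|$, which proves (A.9).

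Now let $M\in\mathcal K_G$, and fix $v$ unit on $D_j$. Put
$$E=\frac1n\sum_kY_kvv^TY_k^T-U,\qquad \eta_j=\|\Lambda_{\cdot j}-1\|_5.$$
Then $|E|_i\le\Lambda_{ij}-1$. By (A.7), the ratio
$$\chi(M):=v^T\Psi(M)v-1=\frac{\mathrm{tr}(EA)}{\mathrm{tr}(UA)}$$
satisfies $|\chi|\le\sqrt2\,\eta_j$. Its derivative is $\dot\chi=\mathrm{tr}\{(E-\chi U)\dot A\}/\mathrm{tr}(UA)$. By (A.6), (A.9) and Hölder's inequality,
$$|\dot\chi|\le2\,\mathcal D(M)^3(1+\sqrt2)\,\eta_j\|\Delta\|_*\le40\,\eta_j\|\Delta\|_* .$$
Integrate along a segment in $\mathcal K_G$, maximize over $v$, and take the $L^5$ norm in $j$. The result is
$$\|\Psi(M)-\Psi(M')\|_*\le40\eta\,\|M-M'\|_*\le\tfrac12\|M-M'\|_* .$$
The same bound holds for $\Psi'$.

*Step 3: conclusion.* By the contraction theorem and Step 1, $\Psi'\circ\Psi$ has exactly one fixed point, and every orbit converges to it at the stated rate.

Each stationary point of $\phi_0$ gives a fixed point, which determines $A$ and $B$ up to separate scalars. After any update, $\mathrm{tr}\{S(B\otimes A)\}=pq$, and this fixes the product of those scalars. Thus $B\otimes A$ converges to the same limit from every starting value. By continuity of the updates, this limit is stationary, and it is the only stationary point. The updates never increase $\phi_0$, so the limit is the global minimizer.

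(b) Join each of the first $n$ vertices of $H$ to all other vertices, and include no further edges. This graph is decomposable, with cliques of size $n+1\le w$.

Almost surely, for each $j>n$, there is a vector $v_j$ supported on $\{1,\dots,n,j\}$, with $j$th coordinate one, that is orthogonal to the first row of every $Y_k$. The matrix $B_0=\sum_{j>n}v_jv_j^T$ belongs to $\mathcal S_H$ and has rank $q-n$.

Take $A=\mathrm{diag}(t,1,\dots,1)$ and $B=B_0+I/t$. As $t\to\infty$, the trace term stays bounded, and
$$\phi_0(A,B)=(np-q)\log t+O(1)\to-\infty .\qquad\square$$
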